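# The Price of Determinism in Information-Directed Offline-to-Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline-to-online regret bounds for information-directed sampling (IDS) assume that the score $\Delta^2/(g+\eta)$ is minimised over mixtures of candidates. Implementations minimise it over single candidates. We determine what this change costs. For $K$-armed bandits, we find the worst-case Bayesian regret of the deterministic rule for every $\eta$, up to universal constants. With the best regulariser it is $\Theta((K\log K)^{1/3}T^{2/3})$. No adaptive or randomised choice of $\eta$ does better, although Thompson sampling has regret at most $K$ on the hard instances. The loss also occurs with independent standard Gaussian arms and the optimal arm as target. If the offline data has $N\le T^{6/5}$ samples of every arm but one, the best-tuned deterministic rule has Bayesian regret $\widetilde\Theta(T(N+T)^{-5/6})$ for each fixed $K\ge3$. This is $\widetilde\Theta(T^{1/6})$ for $N\le T$, whereas randomised IDS has regret $O(\log^3T)$. Removing the square from the score gives a deterministic rule that avoids both losses.

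## 1 Introduction

A learner that starts from offline data must decide which of its remaining doubts justify an online experiment. Chen (2026) proposes to decide this by IDS, which minimises

$$\Psi^\eta=\Delta^2/(g+\eta).$$

Here $\Delta$ is expected regret, $g$ is information gain about a target $\chi$, and $\eta\ge0$ is a regulariser. If Thompson sampling (TS) has information ratio at most $C_\chi$, Chen's master inequality gives

$$\mathrm{BR}_T\le\sqrt{TC_\chi(\mathcal I+T\eta)},\qquad \mathcal I:=I(\chi;\tau_{1:T}\mid\mathcal D).\tag{1}$$

The proof needs the TS mixture to be feasible, so it minimises over the randomised closure of the candidate class. The same paper's separation theorem, bandit experiments and ROID algorithm all minimise over single candidates. We ask how much of (1) can be extended to that rule, which we call deterministic IDS (DIDS).

Warm starts make the difference visible. Suppose the data leaves a consequential mode with probability $p$. The default action has regret about $p$, and a probe has regret about $1$ and information about $p$. Probing with probability $p$ gives a bounded ratio, but the probe alone has ratio $1/p$. Meanwhile a well-covered default can still yield information of order $1/T$ about a difference too small to matter, so its ratio is $p^2T$. DIDS therefore ignores the rare mode whenever $p\ll T^{-1/3}$, and pays $pT$. A positive $\eta$ only favours the default further.

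We make three contributions.

1. We prove a deterministic counterpart of (1), and show that it is tight simultaneously in $K$, $T$ and $\eta$ for $K$-armed bandits (Theorems 3 and 6). The best rate is $T^{2/3}$, and one instance defeats every sequence of regularisers.
2. We find the exponent $1/6$ for DIDS under the standard Gaussian prior, together with its dependence on the amount of offline data (Theorem 7).
3. We show that the unsquared score $\Delta/(g+\eta)$ removes both losses without randomisation (Proposition 8).

## 2 Related Work

**Randomisation in IDS.** The information ratio and IDS are due to Russo and Van Roy (2016, 2018). Their "known standard" example (2018, Example 1) is the closest earlier lower bound. It shows that every *stationary* deterministic policy has linear regret for some prior. It does not cover a regulariser tuned to the horizon, and Theorem 3 shows that such tuning restores sublinear regret. Our hard instances extend their safe-versus-risky construction by letting the safe arms leak information of little value.

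**Deterministic IDS.** Kirschner and Krause (2018) introduce DIDS with confidence bounds in place of expected regret. They obtain $\widetilde O(\sqrt T)$ regret in linear bandits by comparison with UCB, and leave the benefit of randomisation as a question. Suder and Laber (2025) also note that the two versions share the same frequentist bounds. Nikolov et al. (2019) use DIDS in deep RL, with a small constant added to the information gain. Our results answer the Bayesian version of the question. Proposition 4 adapts the UCB comparison of Kirschner and Krause.

**Other scores and benchmarks.** Kirschner et al. (2021) bound the ratio of a mixture of a greedy and an informative action through the latter's regret per unit of information. Hao and Lattimore (2022) replace the ratio by an additive objective. Lemma 2 and Proposition 8 are close in spirit to these ideas. For Gaussian bandits, Bayesian regret $O(\log^2T)$ is attainable (Atsidakou et al., 2023, following Lai, 1987). Like those works, we bound the regret for given gaps and then integrate over the gaps.

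## 3 Setup

Let $\mathcal A$ be a finite set of candidates, which may be arms or episode-level policies. An unknown parameter $\theta$ determines the value and observation law of each candidate, and the target $\chi$ is a function of $\theta$. The history consists of the offline data $\mathcal D$ and the earlier online rounds. The prior is always correctly specified.

Given the history, $\Delta_t(a)$ is the expected regret of $a$ against the best candidate $A^*$, and $g_t(a)$ is the mutual information between $\chi$ and the observation from $a$. Both extend linearly to mixtures. A greedy candidate $b$ attains $\delta_t:=\min_a\Delta_t(a)$. We omit $t$ when the history is fixed. The regret given the data is $\mathrm{BR}_T:=\mathbb E[\sum_{t\le T}\Delta_t(a_t)\mid\mathcal D]$. By the chain rule, $\mathbb E[\sum_{t\le T}g_t(a_t)\mid\mathcal D]=\mathcal I$.

Randomised $\mathrm{IDS}_\eta$ minimises $\Psi^\eta$ over mixtures. DIDS plays

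$$a_t\in\arg\min_{a\in\mathcal A}\frac{\Delta_t(a)^2}{g_t(a)+\eta_t},$$

with arbitrary tie-breaking, $0/0=0$, and $x/0=\infty$ for $x>0$. A *regulariser sequence* $\eta_t\ge0$ may depend on the prior, the horizon, the history and independent randomness. We write $\mathrm{DIDS}_\eta$ when it is constant.

Since $1/\Psi^\eta=g/\Delta^2+\eta/\Delta^2$,

$$0<\Delta(a)\le\Delta(a')\ \text{ and }\ \Psi^0(a)<\Psi^0(a')\quad\Longrightarrow\quad\Psi^\eta(a)<\Psi^\eta(a')\ \text{ for all }\eta\ge0.\tag{2}$$

## 4 An Off-to-On Bayesian Regret Bound for Deterministic IDS

We keep the hypothesis behind (1). Proofs for this section are in Appendix A.

**Assumption 1 (Reference ratio).** At every reachable history, some mixture $\pi$ satisfies $\Delta(\pi)^2\le C_\chi g(\pi)$, and $\Delta(a)\le B$ for every $a$.

For episodes of length $H$ with rewards in $[0,1]$, one can take $B=H$.

**Lemma 2 (Deterministic certificate).** Consider a history at which the two conditions of Assumption 1 hold. If $\delta>0$, then

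$$\min_a\frac{\Delta(a)}{g(a)}\le\frac{C_\chi}{\delta},\qquad \min_a\Psi^0(a)\le\frac{BC_\chi}{\delta}.$$

For all $\delta\ge0$ and $\eta>0$, we have $\min_a\Psi^\eta(a)\le(BC_\chi)^{2/3}\eta^{-1/3}$.

The lemma uses two witnesses: the greedy candidate when $\delta$ is small, and a candidate in the support of $\pi$ otherwise.

**Theorem 3 (Deterministic master inequality).** Under Assumption 1, for every $\eta>0$,

$$\mathrm{BR}_T(\mathrm{DIDS}_\eta)\le(BC_\chi)^{1/3}\,\eta^{-1/6}\sqrt{T(\mathcal I+T\eta)}.$$

If $\mathcal I\le\bar{\mathcal I}$ for every policy, then $\eta=\bar{\mathcal I}/T$ gives $\mathrm{BR}_T\le\sqrt2\,(BC_\chi\bar{\mathcal I})^{1/3}T^{2/3}$.

### 4.1 Linear-Gaussian Instantiation

One case admits a much better certificate. In Chen's known-dynamics model, stage $h\le H$ has an independent parameter $w_h\in\mathbb R^d$ with Gaussian posterior of covariance $\Lambda_h^{-1}\preceq I$. The reward is $\phi^\top w_h$ with $\|\phi\|\le1$, observed in unit Gaussian noise.

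**Proposition 4.** In this model, with $\chi=w$ and $0<\eta\le1$, $\mathrm{DIDS}_\eta$ satisfies (1) with $C_\chi$ replaced by $12(Hd+\log(1/\eta))$.

This covers the regularised selector in Chen's linear experiment, if $\Delta$ is computed exactly. It needs both the parameter target and the Gaussian posterior. Section 6 changes the target. The following example instead adds one hidden mode.

**Example 5.** Let $T\ge32$ and $p=T^{-1/3}/9$. Take two independent arms with unit Gaussian noise and target $\chi=\theta$. After the warm start, $\theta_1\sim\mathcal N(0,1/T)$, while $\theta_2=1$ with probability $p$ and $\theta_2=-1$ otherwise. Then DIDS has $\mathrm{BR}_T\ge T^{2/3}/24$ for every regulariser sequence. The same holds if $g(a)$ is replaced by the ROID-type surrogate $\frac12\log(1+\operatorname{Var}\theta_a)$.

## 5 Structural Separation: When TS Beats Deterministic IDS

Let $\mathcal B_K$ be the class of $K$-armed bandits with rewards in $[0,1]$, an arbitrary initial posterior, and target $A^*$. On this class, Assumption 1 holds with $B=1$ and $C_\chi=K/2$ (Russo and Van Roy, 2016), and $\mathcal I\le\log K$.

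**Theorem 6 (Exact worst case).** Let $K\ge4$ and $T\ge K\log K$.

(a) There is an instance in $\mathcal B_K$ on which, for every regulariser sequence,

$$\mathrm{BR}_T(\mathrm{DIDS})\ge\tfrac1{80}(K\log K)^{1/3}T^{2/3}.$$

(b) For every $\eta\ge0$, with universal implied constants,

$$\sup_{\mathcal B_K}\mathrm{BR}_T(\mathrm{DIDS}_\eta)\asymp\min\Big\{T,\ K^{1/3}\eta^{-1/6}\sqrt{T(\log K+T\eta)}\Big\}.$$

(c) On every instance used for these lower bounds, $\mathrm{BR}_T(\mathrm{TS})\le K$.

Thus Theorem 3 is tight for every $\eta$ at which it is nontrivial. The slack $T\sqrt{K\eta}$ in (1) becomes $T(K\eta)^{1/3}$, and a small $\eta$ acquires a cost of its own. Chen exhibits a regime in which DIDS beats TS by a constant factor. Theorem 6 shows that, with four arms, TS can beat it by a factor of order $T^{2/3}$ however it is tuned.

The proof (Appendix B) uses arms that usually reveal nothing, so that the posterior stays fixed with probability at least $1/2$. For large $\eta$, DIDS neglects a rare mode. For small $\eta$, it keeps paying for a decoy whose information has almost no value.

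## 6 Gaussian Bandits with One Uncovered Arm

The priors in Theorem 6 depend on $T$. We now fix the prior. The means $\theta_1,\dots,\theta_K$ are independent $\mathcal N(0,1)$ variables, the noise is $\mathcal N(0,1)$, and the target is $A^*$. This is the linear-Gaussian model with $H=1$ and one-hot features. The offline data has $N$ samples from each of the arms $1,\dots,K-1$ and none from arm $K$. Write $M=N+T$ and $L=\log T$, and let $\mathbb E\,\mathrm{BR}_T$ denote the average over the data.

**Theorem 7 (Exact exponent).** Fix $K\ge3$. There is $C=C(K)$ such that the following hold for all $T\ge C$ and $0\le N\le T^2$.

(a) For every regulariser sequence, $\mathbb E\,\mathrm{BR}_T(\mathrm{DIDS})\ge TM^{-5/6}L^{-C}$.

(b) For $0\le\eta\le T^{-3}$, $\ \mathbb E\,\mathrm{BR}_T(\mathrm{DIDS}_\eta)\le C\,(L^3+L\,TM^{-5/6})$.

(c) For $0\le\eta\le T^{-3}$, $\ \mathbb E\,\mathrm{BR}_T(\mathrm{IDS}_\eta)\le CL^3$.

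(d) Let $K=3$ and $N=T$. Suppose the data puts the posterior means of arms $1$ and $2$ in $[-T^{-1/2},T^{-1/2}]$. Then $\mathrm{BR}_T(\mathrm{DIDS})\ge T^{2/3}L^{-C}$ for every regulariser sequence.

The exponent is the product of two probabilities. Two covered arms are tied to within $M^{-1/2}$ with probability about $M^{-1/2}$. While DIDS tries to break this tie, it ignores an arm whose chance of being best is below about $M^{-1/3}$.

The upper bound shows that there is no costlier failure. Its main step uses Gaussian hypercontractivity to attribute a constant fraction of an arm's information gain to its contest with one other arm. Either that partner has far fewer samples, in which case the chosen arm has small regret, or the two arms are nearly tied. Appendix C has the proofs.

Part (d) shows that the exponent of Theorem 3 already occurs for Gaussian posteriors. For comparison, (1) bounds the regret of randomised $\mathrm{IDS}_0$ by $\sqrt{12T\log3}$ on the same data.

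## 7 A Deterministic Selector without the Loss

Consider the *unsquared rule*, which plays $a_t\in\arg\min_a\Delta_t(a)/(g_t(a)+\eta)$. It uses the same inputs as DIDS and costs the same to compute.

**Proposition 8.** Under Assumption 1 and for $\eta>0$, the unsquared rule has $\mathrm{BR}_T\le\sqrt{C_\chi/\eta}\,(\mathcal I+T\eta)$. At $\eta=\bar{\mathcal I}/T$ this is at most $2\sqrt{C_\chi\bar{\mathcal I}T}$. For $0\le\eta\le T^{-3}$, the rule also satisfies the bound of Theorem 7(c).

The first claim is proved in Appendix A and the last in Appendix C.3. The two guarantees use different values of $\eta$.

## 8 Conclusion

The randomised closure cannot be removed from the offline-to-online guarantee for IDS. Without it, the best worst-case rate is $T^{2/3}$, and the rate under a standard Gaussian prior rises from polylogarithmic to $T^{1/6}$. The loss comes from applying the squared score to single candidates, and no regulariser repairs it. Our results concern exact posterior quantities and make no claim about the benchmark performance of deep implementations.

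## Appendix A: Proofs from Sections 4 and 7

**Proof of Lemma 2.** If $\delta=0$, the greedy candidate has score $0$. Otherwise $\Delta(\pi)\ge\delta>0$, so $g(\pi)>0$ and

$$\min_a\frac{\Delta(a)}{g(a)}\le\frac{\Delta(\pi)}{g(\pi)}\le\frac{C_\chi}{\Delta(\pi)}\le\frac{C_\chi}{\delta}.$$

Multiplying by $\Delta(a)\le B$ gives the second claim. Since $\Psi^\eta(b)\le\delta^2/\eta$,

$$\min_a\Psi^\eta(a)\le(\delta^2/\eta)^{1/3}(BC_\chi/\delta)^{2/3}=(BC_\chi)^{2/3}\eta^{-1/3}.\qquad\square$$

**Proof of Theorem 3.** If $\Delta_t(a_t)^2\le\Gamma(g_t(a_t)+\eta)$ in every round, then Cauchy–Schwarz and the chain rule give $\mathrm{BR}_T\le\sqrt{T\Gamma(\mathcal I+T\eta)}$. Take $\Gamma$ from Lemma 2. $\square$

**Proof of the first claim of Proposition 8.** By Lemma 2, the smallest unsquared score is at most $\min\{\delta/\eta,C_\chi/\delta\}\le\sqrt{C_\chi/\eta}$. Multiply by $g_t(a_t)+\eta$, sum over $t$, and take expectations. $\square$

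**Proof of Proposition 4.** Candidate $a$ has value $\langle x_a,w\rangle$, where $x_a=(\mathbb E_a\phi_h)_{h\le H}$. Its information gain is $g(a)=\sum_h\mathbb E_a\frac12\log(1+\phi_h^\top\Lambda_h^{-1}\phi_h)$. Let $s_a^2$ be the posterior variance of its value. By Jensen's inequality, and since $x\le\frac32\log(1+x)$ on $[0,1]$,

$$s_a^2\le\sum_h\mathbb E_a\,\phi_h^\top\Lambda_h^{-1}\phi_h\le\min\{H,3g(a)\}.$$

Write $w=\mu+\Sigma^{1/2}Z$ with $Z$ standard Gaussian in $\mathbb R^{Hd}$. Put $u=\sqrt{\log(1/\eta)}$ and $\beta=\sqrt{Hd}+u$, and let $a$ maximise $\langle x_a,\mu\rangle+\beta s_a$. Then

$$\max_{a'}\langle x_{a'},w\rangle\le\langle x_a,\mu\rangle+\beta s_a+\sqrt H(\|Z\|-\beta)_+ .$$

Gaussian concentration gives $\mathbb E(\|Z\|-\beta)_+\le\int_u^\infty e^{-v^2/2}dv\le\sqrt{\pi\eta/2}$. Hence

$$\Delta(a)^2\le6\beta^2g(a)+\pi H\eta\le12(Hd+u^2)(g(a)+\eta).$$

Conclude as in Theorem 3. $\square$

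**Proof for Example 5.** Suppose only arm $1$ has been played. Its posterior is $\mathcal N(\mu,\sigma^2)$ with $\sigma^2\in[\frac1{2T},\frac1T]$. Along the samples of this arm, $\mu$ is a martingale of variance at most $1/T$. By Doob's inequality it stays in $[-\frac14,\frac14]$ with probability at least $1-16/T\ge\frac12$. In that range,

$$\tfrac34p\le\Delta(1)=p\,\mathbb E(1-\theta_1)_++(1-p)\,\mathbb E(-1-\theta_1)_+\le2p+\sigma^2/3\le3p,$$

where we used $(x-\frac34)_+\le x^2/3$. Also $\Delta(2)\ge\frac34-2p\ge\frac12$.

For both the information gain and the surrogate, $g(1)=\frac12\log(1+\sigma^2)\ge\frac1{8T}$ and $g(2)\le\frac12\log(1+4p)\le2p$. Thus $\Psi^0(1)\le72p^2T<\frac1{8p}\le\Psi^0(2)$. By (2), arm $2$ is never played on this event, and $\mathrm{BR}_T\ge\frac38pT=T^{2/3}/24$. $\square$

## Appendix B: Proofs from Section 5

### B.1 The instances

Put $\eta_*=(\log K)/T$, $J=\lfloor K/2\rfloor$ and $R=K-J-1$. Then $R\ge K/4$, $\log J\ge\frac13\log K$, and $5/T\le K\eta_*\le1$. The instances have parameters $p\in(0,\frac12)$, $\zeta\in(0,\frac1{2T}]$ and $\kappa\in[\frac1T,\frac14]$.

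Let $\theta=(U,V)$ have independent coordinates. The variable $U$ is uniform on $\{0,\dots,J-1\}$. The variable $V$ equals $0$ with probability $1-p$, and each of $1,\dots,R$ with probability $p/R$. Only the reward is observed. There are three kinds of arms.

- **Default arm** $u\in\{0,\dots,J-1\}$ pays $\frac12$, except that with probability $\zeta$ it pays $\frac12-\frac{1+((U-u)\bmod J)}{4J}$.
- **The decoy** pays $\frac12-\kappa$, except that with probability $\frac1{2T}$ it pays $\frac U{4J}$.
- **Risky arm** $j\in\{1,\dots,R\}$ pays $1$ if $V=j$, and a Bernoulli$(\frac14)$ reward otherwise.

We call the exceptional payment of a default arm or the decoy a *leak*. A leak reveals $U$. If $V=j\ge1$, risky arm $j$ is optimal. If $V=0$, default arm $U$ is optimal, with mean $\frac12-\frac\zeta{4J}\ge\frac12-\frac1{16T}$.

These posteriors arise from the logging scheme in Appendix C of Chen (2026). Start from $p=\frac12$, and log an offline-only action that raises a flag with probability $q$ if $V\ne0$ and never otherwise. With probability at least $\frac12$, no flag appears in $N$ samples. The posterior odds of $V\neq0$ are then $(1-q)^N$, which can be any number in $(0,1)$.

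Call a history *quiet* if it contains no leak and no play of a risky arm. At a quiet history the posterior is the initial one, and the following bounds hold.

| Arm | Regret | Information |
|---|---|---|
| default | $p/2\le\Delta\le p/2+\zeta/4$ | $g=\zeta(1-p)\log J$ |
| decoy | $\max\{p,\kappa\}/2\le\Delta\le p/2+\kappa+\frac1{4T}$ | $g=\frac{(1-p)\log J}{2T}\ge\eta_*/12$ |
| risky | $\Delta\ge1/10$ | $g\le6p/K$ |

The first two information values use $I(A^*;U)=(1-p)\log J$. Risky arm $j$ has gap at least $\frac15$ whenever $V\ne j$, which gives its regret bound. Its information satisfies

$$g\le I(V;Y)\le\mathbb E\,\mathrm{KL}\big(P_{Y\mid V}\,\|\,\mathrm{Bernoulli}(\tfrac14)\big)=\tfrac pR\log4\le6p/K.$$

If a policy never plays a risky arm at a quiet history, then all $T$ rounds are quiet with probability at least $\frac12$.

### B.2 Proof of Theorem 6

*Step 1 (neglecting the rare mode).* Suppose that $\eta_t\ge\eta\ge0$ for all $t$. Put $s=\eta+\eta_*$ and choose

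$$p=\tfrac1{20}\min\{1,(Ks)^{1/3}\},\qquad\zeta=\tfrac1{2T},\qquad\kappa=\tfrac14.$$

Then $p\ge K\eta_*/20\ge\frac1{4T}$. At a quiet history, a default arm therefore has $\Delta\le p$ and $g\ge\eta_*/12$. Its score is strictly below that of every risky arm if

$$100p^2(6p/K+\eta_t)<\eta_*/12+\eta_t.$$

This holds because $100p^2\le\frac14$ and $600p^3/K\le0.075\,s<\eta_*/12+\frac34\eta_t$. Every arm that is not risky has $\Delta\ge p/2$, so

$$\mathrm{BR}_T\ge\frac{pT}4=\frac T{80}\min\{1,(K(\eta+\eta_*))^{1/3}\}.\tag{3}$$

Taking $\eta=0$ proves (a). The upper bound in (b) follows from Theorem 3 and $\mathrm{BR}_T\le T$. Inequality (3) gives the lower bound in (b) when $\eta\ge\eta_*$.

*Step 2 (paying for the decoy).* Let $\eta<\eta_*$ be constant. Put $c_1=1/200$, $c_2=10^{-5}$ and

$$\kappa=c_1\min\{1,K^{1/3}\eta^{-1/6}\eta_*^{1/2}\}.$$

It suffices to find an instance with $\mathrm{BR}_T\ge\kappa T/80$. If $\kappa^3\le K\eta_*$, this follows from (3). Otherwise $\kappa\ge1/T$, and we set

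$$p=\frac{c_2K\eta_*}{\kappa^2}\le c_2\kappa,\qquad\bar\eta=\frac{c_1^6K^2\eta_*^3}{\kappa^6},\qquad\zeta=\min\Big\{\frac1{2T},\frac{\bar\eta}{\log J}\Big\}.$$

The definition of $\kappa$ gives $\eta\le\bar\eta$, and $\kappa^3>K\eta_*$ gives $\bar\eta\le c_1^6\eta_*$. At a quiet history,

$$\Psi^\eta(\text{decoy})\le\frac{(2\kappa)^2}{\eta_*/12}=\frac{48\kappa^2}{\eta_*},\qquad\Psi^\eta(\text{default})\ge\frac{p^2}{8\bar\eta}=\frac{800\kappa^2}{\eta_*},$$

$$\Psi^\eta(\text{risky})\ge\frac{\kappa^2}{100(6c_2+c_1^6)\eta_*}\ge\frac{160\kappa^2}{\eta_*}.$$

So DIDS plays the decoy at every quiet history, and $\mathrm{BR}_T\ge\kappa T/4$. This proves (b).

*Step 3 (Thompson sampling).* TS never plays the decoy. A suboptimal risky arm is excluded once it pays $0$. It is thus played at most $\frac43$ times in expectation, at cost at most $\frac34$ each, and such arms contribute at most $R$ in total. When $V=0$, default arms contribute at most $T\zeta/4\le\frac18$.

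Now condition on $V=j\ge1$, and let $k_t$ count the plays of risky arm $j$ before round $t$. The probabilities that TS plays a default arm and risky arm $j$ have ratio

$$\mathbb P_t(V=0)/\mathbb P_t(V=j)=4^{-k_t}R(1-p)/p.$$

The expected number of default plays is therefore at most

$$\frac Rp\,\mathbb E\Big[\sum_t4^{-k_t}\mathbf 1\{a_t=j\}\Bigm|V=j\Big]\le\frac{4R}{3p}.$$

Each costs at most $\frac34$, and $V\neq0$ has probability $p$. So these plays contribute at most $R$. The total is at most $2R+\frac18\le K$. $\square$

## Appendix C: Proofs from Section 6

In this appendix, $c$ and $C$ denote positive constants that depend only on $K$ and may change between occurrences. We take $T$ sufficiently large.

### C.1 Information about the optimal arm

We use three standard facts about standard Gaussian measure (see Bakry et al., 2014).

- **Poincaré inequality.** $\operatorname{Var}h\le\|h'\|_2^2$.
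- **Nelson's hypercontractivity.** $\|P_\rho h\|_2\le\|h\|_{1+\rho^2}$, where $P_\rho h(z)=\mathbb Eh(\rho z+\sqrt{1-\rho^2}\,\xi)$ and $\xi\sim\mathcal N(0,1)$.
- **Isoperimetry.** The $r$-neighbourhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+r)$.

We also use the consequence of the Donsker–Varadhan formula that

$$\mathrm{KL}(Q\,\|\,\mathcal N(\mu,s^2))\ge(\operatorname{mean}Q-\mu)^2/(2s^2).\tag{4}$$

Fix a history. The $\theta_a$ are independent $\mathcal N(\mu_a,\sigma_a^2)$ variables, where $m_a:=\sigma_a^{-2}\in[1,M]$ is one plus the number of samples of arm $a$. Let $f_a$ and $F_a$ be their densities and distribution functions, and let $p_a=\mathbb P(A^*=a)$. We have

$$\Delta(a)=\delta+\mu_b-\mu_a,\qquad0<\delta\le\sum_{k\ne b}\mathbb E(\theta_k-\theta_b)_+\le K\max_k\sigma_k.\tag{5}$$

For $i\ne a$, define

$$w_{ai}=w_{ia}=\int f_af_i\prod_{k\ne a,i}F_k,\qquad w_{aa}=\sum_{i\ne a}w_{ai}=\frac{\partial p_a}{\partial\mu_a}.$$

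Fix $a$, and put $X=(\theta_a-\mu_a)/\sigma_a$ and $h_j(x)=\mathbb P(A^*=j\mid X=x)$. The function $h_a(x)=\prod_{k\ne a}F_k(\mu_a+\sigma_ax)$ increases, every other $h_j$ decreases, and $\sum_jh_j=1$. Differentiation and Gaussian integration by parts give

$$|h_j'|\le h_a'\le\sigma_aK\sqrt M,\qquad\big|\mathbb E[X\mathbf 1\{A^*=j\}]\big|=\|h_j'\|_1=\sigma_aw_{aj}.\tag{6}$$

Consequently,

$$v(a):=\operatorname{Var}\big(\mathbb E[\theta_a\mid A^*]\big)=\sigma_a^4\sum_jw_{aj}^2/p_j.\tag{7}$$

**Lemma 9.** At every history:

(i) $v(a)/4\le g(a)\le\sigma_a^2/2$;

(ii) the TS mixture satisfies $\Delta^2\le4Kg$;

(iii) $\delta\le CM^2g(b)$.

*Proof.* (i) The observation $Y$ is $\mathcal N(\mu_a,1+\sigma_a^2)$. For the lower bound, apply (4) to its law given $A^*$. For the upper bound, use $g(a)\le I(\theta_a;Y)$.

(ii) This is the argument of Russo and Van Roy. Put $x_a=\mathbb E[\theta_a\mid A^*=a]-\mu_a$. The TS mixture has $\Delta=\sum_ap_ax_a$, and $g\ge\frac14\sum_ap_a^2x_a^2$ by (i). Apply Cauchy–Schwarz.

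(iii) The variable $G=\max_{k\ne b}\theta_k-\theta_b$ is a $\sqrt2$-Lipschitz function of standard Gaussians, and $w_{bb}$ is the derivative of $\mathbb P(G\le r)$ at $r=0$. Isoperimetry gives $w_{bb}\ge c\min\{p_b,1-p_b\}$. Since $b$ is greedy, $p_b\ge2^{-K}$, so $w_{bb}\ge c(1-p_b)$. By (7) and Cauchy–Schwarz over $j\ne b$,

$$v(b)\ge\sigma_b^4w_{bb}^2/(1-p_b)\ge cM^{-2}(1-p_b).$$

Each $\theta_k-\theta_b$ is Gaussian with mean at most $0$ and variance at most $2$. Hence $\mathbb E(\theta_k-\theta_b)_+\le2\,\mathbb P(\theta_k>\theta_b)\le2(1-p_b)$. Now use (5) and (i). $\square$

**Lemma 10 (Partner arm).** Suppose $m_a\ge L$ and $g(a)\ge T^{-6}$. Then there is $i\ne a$ with

$$g(a)\le C_0(m_i/m_a)^2g(i),\qquad|\mu_a-\mu_i|\le C\sqrt L\max\{\sigma_a,\sigma_i\},\tag{8}$$

where $C_0=C_0(K)\ge1$. If also $g(a)\ge g(b)$, then

$$\Delta(a)\le\delta+C\sqrt L\,\sigma_a.\tag{9}$$

*Proof. Step 1 (reversing Lemma 9(i)).* The standardised observation $Z$ from arm $a$ has correlation $\rho=\sigma_a/\sqrt{1+\sigma_a^2}$ with $X$. So $q_j:=P_\rho h_j$ is the probability of $A^*=j$ given $Z$. We have $g(a)=\sum_je_j$, where $e_j=\mathbb E[q_j\log(q_j/p_j)]\ge0$. Note that

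$$e_j\le\operatorname{Var}(q_j)/p_j,\qquad e_j\le p_j\log(1/p_j)\le\sqrt{p_j}.$$

Together these give $e_j^3\le\operatorname{Var}(q_j)$.

Since $q_j'=\rho P_\rho h_j'$, the Poincaré inequality and hypercontractivity give $\operatorname{Var}(q_j)\le\rho^2\|h_j'\|_{1+\rho^2}^2$. Interpolating between the two bounds in (6),

$$\operatorname{Var}(q_j)\le\sigma_a^4w_{aj}^2\Big(\frac{K\sqrt M}{w_{aj}}\Big)^{u},\qquad u=\frac{2\rho^2}{1+\rho^2}\le\min\Big\{1,\frac2L\Big\}.\tag{10}$$

The base of the last factor is at least $1$.

Choose $j$ with $e_j\ge g(a)/K$. Then $(T^{-6}/K)^3\le\operatorname{Var}(q_j)\le w_{aj}K\sqrt M$. Since $M\le2T^2$, this gives $w_{aj}\ge T^{-C}$. The last factor in (10) is therefore at most $T^{C/L}=e^C$, and $g(a)\le C\sigma_a^4w_{aj}^2/p_j$.

If $j\ne a$, take $i=j$. If $j=a$, take $i\neq a$ maximising $w_{ai}$, so that $w_{aa}\le Kw_{ai}$. In both cases, with $p=\min\{p_a,p_i\}$,

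$$w_{ai}\ge T^{-C},\qquad g(a)\le C\sigma_a^4w_{ai}^2/p.\tag{11}$$

*Step 2 (proof of (8)).* By (7) and $w_{ii}\ge w_{ai}$, we have $g(i)\ge\sigma_i^4w_{ai}^2/(4p)$. This gives the first inequality. The second follows from

$$T^{-C}\le w_{ai}\le\int f_af_i\le\sqrt M\exp\Big(-\frac{(\mu_a-\mu_i)^2}{2(\sigma_a^2+\sigma_i^2)}\Big).$$

*Step 3 (proof of (9)).* For any $k$, the law of $X$ given $A^*=k$ has divergence at most $\log(1/p_k)$ from $\mathcal N(0,1)$. So (4) and (6) give $\sigma_aw_{ak}\le p_k\sqrt{2\log(1/p_k)}$. Using this for $k=a$ and $k=i$ yields $\sigma_aw_{ai}\le p\sqrt{2\log(1/p)}\le\sqrt p$. With (11), we obtain first $p\ge T^{-C}$ and then $g(a)\le CL\sigma_a^2p_a$.

On the event $A^*=a$ we have $\theta_b\le\theta_a$. Hence

$$\mu_b-\mu_a\le\sum_{k\in\{a,b\}}\big|\mathbb E[\theta_k\mid A^*=a]-\mu_k\big|\le\frac{\sqrt{v(a)}+\sqrt{v(b)}}{\sqrt{p_a}}\le4\sqrt{\frac{g(a)}{p_a}}\le C\sqrt L\,\sigma_a.\qquad\square$$

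### C.2 Proof of Theorem 7(b)

Let $\mathcal E$ be the event that $|\theta_a|\le4\sqrt L$ and $|\theta_a-\mu_a|\le4\sqrt L\sigma_a$ for all arms and rounds. Posterior tail bounds give $\mathbb P(\mathcal E^c)\le CT^{-7}$. Each $\Delta_t(a)$ is at most the conditional mean of $\max_k\theta_k-\min_k\theta_k$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(1)$ to the regret. We work on $\mathcal E$, where Lemma 2 applies with $B=C\sqrt L$ and $C_\chi=4K$.

Let $\varepsilon=\min_{a\ne i}|\theta_a-\theta_i|$, so that $\mathbb P(\varepsilon\le x)\le Cx$. Define

$$r(a)=\sqrt L\,\mathbf 1\{m_a<L\}+\frac LT+\frac{L\min\{\sqrt M,1/\varepsilon\}}{m_a}.$$

Each arm is played at most once at each value of $m_a$, and $\mathbb E\min\{\sqrt M,1/\varepsilon\}\le CL$. So every policy satisfies

$$\mathbb E\sum_tr_t(a_t)\le CL^3.\tag{12}$$

If $a$ has a partner $i$ as in Lemma 10, then (8) and $\mathcal E$ give $\varepsilon\le C\sqrt{L/\min\{m_a,m_i\}}$. Call the pair *unbalanced* if $C_0(m_i/m_a)^2\le\frac18$, and *balanced* otherwise. Then

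$$\text{unbalanced:}\qquad\Delta(i)\le\Delta(a)+C\sqrt{L/m_i},\qquad\sqrt{Lm_i}/m_a\le Cr(a);\tag{13}$$

$$\text{balanced:}\qquad\varepsilon\le C\sqrt{L/m_a},\qquad\sqrt L\,\sigma_a\le Cr(a).\tag{14}$$

Let $a$ be the arm played by $\mathrm{DIDS}_\eta$. Then $g(a)\ge g(b)$, since otherwise $b$ has a smaller score. We claim that

$$\Delta(a)\le Cr(a)+C\sqrt L\,m_a^{-1/3}\,\mathbf 1\{m_a>N,\ \varepsilon\le C\sqrt{L/m_a}\}.\tag{15}$$

If $m_a<L$, this follows from $\Delta(a)\le B$. If $g(a)\le\eta$, Lemma 2 gives $\Delta(a)^2\le2(4KB\eta)^{2/3}$, so $\Delta(a)\le CL/T$. Otherwise $g(a)>\eta$, and the choice of $a$ implies

$$\Delta(a)^2\le2g(a)\,\Psi^0(k)\quad\text{for every arm }k.\tag{16}$$

If $g(a)<T^{-6}$, take $k=b$ and use Lemma 9(iii) to get $\Delta(a)^2\le CT^{-6}M^2\delta\le CT^{-2}$. In the remaining cases $a$ has a partner $i$.

- *Unbalanced.* By (16), (8) and (13),
$$\Delta(a)\le\sqrt{2C_0}\,(m_i/m_a)\,\Delta(i)\le\tfrac12\Delta(a)+Cr(a).$$
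- *Balanced, with $m_a\le N$.* Then $a=K$, and it has the largest variance. By (5), (9) and (14), $\Delta(a)\le C\sqrt L\sigma_a\le Cr(a)$.
- *Balanced, with $m_a>N$.* By (16), Lemma 9(i) and Lemma 2, $\delta^2\le\Delta(a)^2\le4KB\sigma_a^2/\delta$. So $\delta\le C\sqrt L\,m_a^{-1/3}$, and (9) and (14) give (15).

This proves the claim. Summing it and using (12),

$$\mathbb E\,\mathrm{BR}_T\le CL^3+CL\sum_{m=N+1}^Mm^{-5/6}\le CL^3+CL\,(M^{1/6}-N^{1/6}).$$

Finally, $M^{1/6}-N^{1/6}\le TM^{-5/6}$, because $N^{1/6}\ge NM^{-5/6}$. $\square$

### C.3 Proof of Theorem 7(c) and the last claim of Proposition 8

For both rules, the distribution $\pi$ that is played admits $\lambda>0$ such that

$$\lambda(g(k)+\eta)\le\Delta(k)\ \text{ for all }k,\qquad\Delta(\pi)\le2\lambda(g(\pi)+\eta).\tag{17}$$

For the unsquared rule, take $\lambda$ to be the smallest score. For randomised IDS, take $\lambda=\Delta(\pi)/(2(g(\pi)+\eta))$. First-order optimality in the direction of $k$ then reads $\Delta(k)\ge\lambda(g(k)+\eta)+\Delta(\pi)/2$.

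Every $a$ in the support of $\pi$ has $g(a)\ge g(b)$, since otherwise moving its mass to $b$ lowers the score. By (17), Lemma 9(iii) and Lemma 2,

$$\lambda\le CM^2,\qquad\lambda\le4K/\delta,\qquad\lambda\eta\le\min\{\delta,4K\eta/\delta\}\le C/T.$$

On $\mathcal E$, every $a$ in the support satisfies $\lambda g(a)\le\frac18\Delta(a)+Cr(a)$, as follows.

- If $m_a<L$, then $\lambda g(a)\le\Delta(a)\le C\sqrt L$.
- If $g(a)<T^{-6}$, then $\lambda g(a)\le CT^{-2}$.
- If $a$ has an unbalanced partner $i$, then $\lambda g(a)\le C_0(m_i/m_a)^2\Delta(i)$ by (8) and (17). Apply (13).
- If $a$ has a balanced partner, then $\lambda g(a)\le\min\{\delta+C\sqrt L\sigma_a,\ 2K\sigma_a^2/\delta\}\le C\sqrt L\sigma_a$. Apply (14).

Averaging over $\pi$ and using (17) gives $\Delta(\pi)\le\frac14\Delta(\pi)+C\sum_a\pi(a)r(a)$ on $\mathcal E$. Given the history, $a_t$ is independent of $\theta$. Hence $\mathbb E\sum_a\pi_t(a)r_t(a)=\mathbb E\,r_t(a_t)$, and (12) completes the proof. $\square$

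### C.4 Proof of Theorem 7(a) and (d)

**Lemma 11 (Abandoned arm).** Fix $\alpha\ge1$. Put $\gamma=2\alpha+2$ and $\ell(m)=\alpha\sqrt{\log\log(m+15)}$. There is $\omega=\omega(K,\alpha)$ such that the following holds for all large $M$, with

$$n=\Big\lceil\frac2{\gamma^2}\Big(\frac13\log M+\omega\log\log M\Big)\Big\rceil.$$

Suppose that at some history:

1. for some $x_0\in[0,1]$, we have $|\mu_a-x_0|\le\ell(m_a)\sigma_a$ for $a=1,2$;
2. $\mu_k\in[-3,0]$ for $3\le k<K$;
3. arm $K$ has exactly $n$ samples, whose average lies in $[-\gamma-1/n,-\gamma]$.

Then arm $K$ does not minimise $\Psi^\eta$ for any $\eta\ge0$.

*Proof.* In this proof, constants may also depend on $\alpha$, but not on $\omega$.

*Step 1 (reduction to $\eta=0$).* Since $\ell(m_a)\sigma_a\le2\alpha$, we have $|\mu_k|\le\gamma-1$ for all $k<K$. Also $-\gamma-1\le\mu_K\le-\gamma+\gamma/n\le-\gamma+\frac12$. So arm $K$ has the largest regret, $\Delta(K)\ge\frac12$, and all regrets are at most a constant $B$. By (2), it suffices to show that $\Psi^0(K)>\min_k\Psi^0(k)$.

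*Step 2 (the tie keeps some ratio small).* Write $\{1,2\}=\{a,a'\}$ with $m_a\le m_{a'}=:m$, and put $\ell=\ell(m)\ge1$. On the interval $[x_0,x_0+\sigma_{a'}]$, we have $F_k\ge\frac12$ for every $k\ge3$. Each point of the interval is also within $\ell+1$ standard deviations of the mean for both $a$ and $a'$. Therefore $w_{12}\ge c\,e^{-(\ell+1)^2}/\sigma_a$. By (7) and Lemma 9(i),

$$g(a)\ge c\,\sigma_a^2\,(\log(m+15))^{-8\alpha^2}.$$

Moreover, $\mu_b\le x_0+\ell\sigma_a$, so $\Delta(a)\le\delta+2\ell\sigma_a$. If $\delta\le m^{-1/3}$, these two estimates bound $\Psi^0(a)$, because $\delta^2/\sigma_a^2\le m^{1/3}$. If $\delta>m^{-1/3}$, we use Lemma 2 instead. In both cases, for a constant $C_1$,

$$\min_k\Psi^0(k)\le C_1m^{1/3}(\log(m+15))^{C_1}.\tag{18}$$

*Step 3 (the ratio of arm $K$ is larger).* If $m\le n^2$, Lemma 9(i) gives $\Psi^0(K)\ge n/2$, which exceeds (18) for large $n$.

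If $m>n^2$, then $\mu_{a'}-\mu_K\ge\gamma-(\gamma+\ell)/n>0$ and $\sigma_{a'}^2+\sigma_K^2\le1/(n-1)$. Since $\ell\le\ell(M)=o(\log\log M)$,

$$p_K\le\mathbb P(\theta_K>\theta_{a'})\le\exp\big(-\tfrac12n\gamma^2+2\gamma^2+\gamma\ell\big)\le M^{-1/3}(\log M)^{1-\omega}.$$

The target $A^*$ is determined by $\mathbf 1\{A^*=K\}$ together with the best of the first $K-1$ arms. The latter is independent of a sample from arm $K$. Hence $g(K)$ is at most the binary entropy of $p_K$, which is at most $M^{-1/3}(\log M)^{2-\omega}$ for large $M$. Thus

$$\Psi^0(K)\ge\tfrac14M^{1/3}(\log M)^{\omega-2}.$$

For $\omega=C_1+3$ and large $M$, this exceeds (18), because $m\le M$. $\square$

Generate the successive samples of each arm in advance, with the offline samples first. Let $\mathcal F$ be the event that $\theta_K\in[3/n,4/n]$ and that the first $n$ samples of arm $K$ have average in $[-\gamma-1/n,-\gamma]$. Given $\theta_K$, this average is $\mathcal N(\theta_K,1/n)$. So

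$$\mathbb P(\mathcal F)\ge c\,n^{-3/2}e^{-n(\gamma+5/n)^2/2}\ge M^{-1/3}L^{-C}.$$

The event $\mathcal F$ is independent of the other arms and of the offline data.

**Proof of (a).** Let $S_{a,j}$ be the sum of the first $j$ noise variables of arm $a$. Consider the following independent events.

- $\theta_1\in[0,1/n]$, $\theta_2\in[\theta_1,\theta_1+M^{-1/2}]$, and $\theta_k\in[-2,-1]$ for $3\le k<K$. This has probability at least $c/(n\sqrt M)$.
- $|S_{a,j}|\le\alpha_0\sqrt{(j+1)\log\log(j+16)}$ for $a=1,2$ and all $j$. By the law of the iterated logarithm, this has probability at least $\frac12$ for an absolute constant $\alpha_0$.
- $|S_{k,j}|\le j$ for $3\le k<K$ and all $j$. For each $k$ this fails with probability at most $\sum_{j\ge1}\mathbb P(\xi^2>j)=\mathbb E\lfloor\xi^2\rfloor<1$, where $\xi\sim\mathcal N(0,1)$. So it has probability at least $c$.

After $j$ samples, $\mu_a=(j\theta_a+S_{a,j})/(j+1)$. Also $M^{-1/2}\le\sigma_2$ throughout. On these events, conditions 1 and 2 of Lemma 11 therefore hold in every round, with $x_0=\theta_1$ and $\alpha=\alpha_0+2$.

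If $\mathcal F$ also holds, arm $K$ is played at most $n$ times. Yet it is better than every other arm by at least $1/n$, since $M^{-1/2}\le1/n$. Hence

$$\mathbb E\,\mathrm{BR}_T=\mathbb E\sum_t(\theta_{A^*}-\theta_{a_t})\ge\frac c{n\sqrt M}\,\mathbb P(\mathcal F)\,\frac{T-n}n\ge TM^{-5/6}L^{-C}.\qquad\square$$

**Proof of (d).** Condition on the data. For $a=1,2$, the posterior mean along the further samples of arm $a$ is a martingale of variance at most $1/T$. By Doob's inequality, it stays within $3/\sqrt T$ of its initial value with probability at least $\frac89$. In that case $|\mu_a|\le4/\sqrt T\le6\sigma_a$ throughout, since $m_a\le2T$. Also $\theta_a\le2/n$ with probability $1-o(1)$.

These events hold for both arms with probability at least $\frac12$. On their intersection with $\mathcal F$, Lemma 11 applies with $x_0=0$ and $\alpha=6$. Therefore

$$\mathrm{BR}_T\ge\tfrac12\,\mathbb P(\mathcal F)\,(T-n)/n\ge T^{2/3}L^{-C}.\qquad\square$$
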